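# Exploiting separable structure up to the heavy ball rate: A parallel query approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much separable structure can speed up the minimization of a strongly convex function with Lipschitz continuous gradient and condition ratio $\kappa$, if gradients are evaluated in parallel batches and only the rounds are counted. For functions that are separable in an unknown orthonormal basis, we construct algorithms with fixed coefficients and dimension-independent batch size whose error after $N\ge3$ rounds is arbitrarily close to the Chebyshev bound for quadratic functions. If an unknown quadratic term is added, a randomized algorithm with batch size polylogarithmic in the dimension still attains the heavy ball rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In both cases the batch size is polynomial in the inverse accuracy, and the rate is optimal in high dimension. As a consequence, the best rate of linear time-invariant algorithms for functions with a repeated scalar gradient tends to the heavy ball rate as the dimension grows, although the Zames–Falb multipliers for this class certify no rate below $1-1/\sqrt\kappa$.

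## 1 Introduction

Two convergence rates govern gradient-based minimization of $m$-strongly convex functions with $L$-Lipschitz gradient. With $\kappa=L/m$, they are
$$\rho_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho_{\rm TM}=1-\frac1{\sqrt\kappa}.$$
The first is optimal for quadratic functions in high dimension and is attained there by the Heavy Ball Method [2,3]. That method can fail on other functions, even of one variable [4]. The second is attained on the whole class by the Triple Momentum Method [5], and Drori and Taylor [6] showed that no deterministic method does better in high dimension. For large $\kappa$, leaving the quadratic class thus doubles the number of iterations.

Michalowsky, Scherer and Ebenbauer [1] proposed to get past $\rho_{\rm TM}$ by exploiting structure. They considered separable functions, functions with a repeated scalar gradient, and functions with a gradient of the form $H_1z+T^\top\nabla H_2(Tz)$. Using integral quadratic constraints (IQCs), they designed faster algorithms for a numerical example with known $H_1$ and $T$. They did not determine how much such structure can give at best.

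Two later results are related. Van Scoy and Lessard [7] obtain a rate of about $1-\sqrt{2/\kappa}$ on $C^2$ functions, but this rate is asymptotic and is not uniform over the class. Kharitenko [8] exhibits a stable scalar Lur'e system that has no Zames–Falb multiplier, so this test does not capture everything that is true of scalar nonlinearities. Neither result gives the optimal rate for a structured class.

We determine this rate in the parallel model of [10,11], in which a round consists of a batch of gradient evaluations. The model is already implicit in [1], since one gradient of a repeated function consists of many values of the same scalar map. Our contributions are the following.

- For functions that are separable in an unknown orthonormal basis, algorithms with fixed coefficients and dimension-independent batch size come arbitrarily close to the Chebyshev bound for every $N\ge3$ (Theorem 1). Without structure, such algorithms cannot beat $\rho_{\rm TM}$, whatever the batch size.
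- On the repeated class, the optimal rate of linear time-invariant algorithms tends to $\rho_{\rm HB}$ as the dimension grows (Theorem 2). Here an equilibrium is required only at the minimizers that occur in the class. The multipliers of [1] for this class certify no rate below $\rho_{\rm TM}$ (Proposition 1).
- For gradients $H_1z+T^\top\nabla H_2(Tz)$ with separable $H_2$ and $TT^\top=I$, a randomized algorithm with batch size polylogarithmic in the dimension attains $\rho_{\rm HB}$ without knowing $H_1$, $T$ or $H_2$ (Theorem 3). The two terms need not have commuting Hessians.

All bounds are uniform over the respective class, and their rate is optimal in high dimension because it is optimal for quadratic functions (Proposition 2). The gain is in rounds only. The batch sizes are polynomial in the inverse accuracy, with large exponents, and we claim no saving in the total number of gradient evaluations.

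## 2 Preliminaries

### 2.1 Notation

Throughout, $L>m>0$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. For a signed measure, $\|\nu\|$ is its total variation. A scalar function has *slopes in* $[m,L]$ if all its difference quotients lie in this interval. We put $\chi(y)=\min\{1,\max\{0,y\}\}$. With the Chebyshev polynomial $\mathsf T_N$ and an accuracy $\varepsilon\in(0,1)$, let
$$\theta_N=\frac1{\mathsf T_N\!\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac{2\rho_{\rm HB}^N}{1+\rho_{\rm HB}^{2N}},\qquad \Theta=\frac{\kappa^2N}{(\kappa-1)\varepsilon}.$$
Note that $\Theta$ dominates each of $2$, $\kappa$, $1/(\kappa-1)$, $N$ and $1/\varepsilon$. The letter $c$ denotes positive universal constants whose value may change from line to line.

### 2.2 The classes of objective functions

**Definition 1.** The class $\mathcal S_{m,L}$ consists of all $m$-strongly convex functions $H:\mathbb R^p\to\mathbb R$ with $L$-Lipschitz gradient. The minimizer of $H$ is denoted by $z^\star$.

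Unlike [1], we do not require $H\in C^2$. A function is *separable* if it is a sum of functions of the individual coordinates.

**Definition 2.** A function $H\in\mathcal S_{m,L}$ belongs to

- $\mathcal S^{\rm rep}_{m,L}$ if $\nabla H(z)=(\phi(z_1),\dots,\phi(z_p))^\top$ for one scalar function $\phi$;
- $\mathcal S^{\rm sep}_{m,L}$ if $H(z)=H_2(Tz)$ with $T$ orthogonal and $H_2$ separable;
- $\mathcal S^{\rm par}_{m,L}$ if $\nabla H(z)=H_1z+T^\top\nabla H_2(Tz)$ with $H_1$ symmetric, $TT^\top=I$ and $H_2$ separable.

Each class contains the previous one, and $\mathcal S^{\rm sep}_{m,L}$ contains all quadratic functions in $\mathcal S_{m,L}$. Typical members of $\mathcal S^{\rm par}_{m,L}$ are quadratic costs with relaxed barriers for box constraints, or with a Huber penalty in an orthonormal basis.

## 3 Problem formulation

An *algorithm with $N$ rounds and batch size $b$* receives a starting point $z_0$. In each round it evaluates $\nabla H$ at up to $b$ points, which depend on the answers from earlier rounds and possibly on random numbers. It then returns a point $\hat z$. It knows $m$ and $L$ but has no other access to $H$. Arithmetic is exact.

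The algorithm has *fixed coefficients* if every query point, and $\hat z$, equals $z_0$ plus a linear combination of gradients from earlier rounds, with scalar coefficients chosen in advance. Such an algorithm can be run in every dimension. By Lemma 3 in the Appendix, its worst-case relative error $\|\hat z-z^\star\|/\|z_0-z^\star\|$ on $\mathcal S_{m,L}$ in dimension $N+1$ is at least $\kappa^{-1/4}\rho_{\rm TM}^N$, for any $b$. Our first problem is to find the best relative error on the structured classes.

Our second problem concerns the time-invariant algorithms of [1],
$$x_{k+1}=Ax_k+B\nabla H(Cx_k),\qquad z_k=Dx_k,\tag{1}$$
with a state of any finite dimension. For $H\in\mathcal S^{\rm rep}_{m,L}$ we have $z^\star=\zeta\mathbf 1$, where $\phi(\zeta)=0$.

**Definition 3.** The algorithm (1) has *rate* $\rho\in(0,1)$ on $\mathcal S^{\rm rep}_{m,L}$ if there are a vector $v$ with $Av=v$ and $Cv=Dv=\mathbf 1$, and a constant $K$, such that
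$$\|x_k-\zeta v\|\le K\rho^k\|x_0-\zeta v\|$$
for all $k$, $x_0$ and $H\in\mathcal S^{\rm rep}_{m,L}$. The infimum of all attainable rates in dimension $p$ is denoted by $\rho_p$.

The condition on $v$ is the equilibrium condition of [1, Section 4.1], imposed only for the minimizers that occur in this class.

## 4 Reformulation in terms of parallel operations

On a quadratic function, $N$ rounds of an algorithm with fixed coefficients produce only polynomials of degree $N$ in the Hessian. Any nonlinearity of the gradient makes further operations available. We therefore split the gradient into a linear part and a remainder, and use the remainder itself to compute the corrections that it makes necessary. This takes three steps.

- **(S1)** Multiply a second difference of an unknown scalar function by a prescribed function of earlier data, in one round (Section 4.1).
- **(S2)** Find an iteration with rate $\rho_{\rm HB}$ whose linear and nonlinear operations run side by side (Section 4.2).
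- **(S3)** Implement the required operations by gradient evaluations (Section 5).

### 4.1 Computing with an unknown nonlinearity

**Lemma 1.** Let $2\le d\le7$ and $R,K\ge2$. Let $F:\mathbb R^d\to\mathbb R$ be $R$-Lipschitz and vanish outside the ball of radius $R$. There is a signed measure $\nu$ on $\mathbb R^d\times\mathbb R$, supported in the ball of radius $KR^c$ and with $\|\nu\|\le R^c\log K$, such that
$$\Big|\int h(w^\top\tau+w_0)\,d\nu(w,w_0)-h(0)F(\tau)\Big|\le\frac1R\qquad\text{for all }\tau\in\mathbb R^d$$
and for every $K$-Lipschitz $h:\mathbb R\to\mathbb R$ that satisfies $|h(0)|\le R$ and has an antiderivative bounded by $K$.

The proof is in Section A.2.1. The lemma is a quantitative relative of the ridgelet reconstruction formula for neural networks [12,13,14]. In that formula the activation function contributes a constant factor, which is divided out. Here $h$ is unknown, and we keep the factor $h(0)$. We will take for $h$ a difference of two difference quotients of the gradient, so that $h=0$ for quadratic functions.

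### 4.2 A splitting with matrix weights

Let $W_1,W_2,W_3\succeq0$ sum to $I$, with $W_3$ diagonal. Let $\varphi:\mathbb R^p\to\mathbb R^p$ act entrywise, with slopes in $[m,L]$ and $\varphi(0)=0$. Then
$$G(z)=g+LW_1z+mW_2z+W_3\varphi(z)\tag{2}$$
is the gradient of a function in $\mathcal S_{m,L}$. Let $\bar z$ be its zero, put $\gamma=1/\sqrt{mL}$, and define
$$R_1(t)=-\rho_{\rm HB}t,\qquad R_2(t)=\rho_{\rm HB}t,\qquad R_3=({\rm id}-\gamma\varphi)\circ({\rm id}+\gamma\varphi)^{-1}.$$

**Lemma 2.** Starting from $t_{1,0}=t_{2,0}=t_{3,0}=0$, consider
$$y_k=\sum_{j=1}^3W_jR_j(t_{j,k})-\gamma g,\qquad t_{j,k+1}=2y_k-R_j(t_{j,k}).\tag{3}$$
Suppose that each $y_k$ is computed with an error of norm at most $\delta_0$, and each $t_{3,k+1}$ with a further error $e$ satisfying $\|W_3^{1/2}e\|\le\delta_0$. Then
$$\|y_k-\bar z\|\le(\sqrt\kappa-1)\rho_{\rm HB}^k\|\bar z\|+(3k+1)\delta_0 .$$

The proof is in Section A.2.2. The iteration is a Peaceman–Rachford splitting [15] with the contraction factor of [16]; operator weights that sum to the identity appear in [17]. The useful feature of (3) is that $R_3(t_{3,k})$ is multiplied only by a diagonal matrix in step $k$.

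## 5 Structure exploiting algorithms

### 5.1 Separable objective functions

**Theorem 1.** Let $N\ge3$ and $\varepsilon\in(0,1)$. There is an algorithm with fixed coefficients, $N$ rounds and batch size $b\le\Theta^c$ such that
$$\|\hat z-z^\star\|\le(\theta_N+\varepsilon)\|z_0-z^\star\|$$
for every dimension $p$, every $H\in\mathcal S^{\rm sep}_{m,L}$ and every $z_0$.

The proof is in Section A.2.3. The algorithm runs a Chebyshev recurrence on an averaged Hessian. A single correction, computed in the third round by Lemma 1, accounts for the whole nonlinearity.

### 5.2 Repeated objective functions

Restarting this algorithm and arranging its rounds in a pipeline gives a system of the form (1).

**Theorem 2.** We have $\rho_p\ge\rho_{\rm HB}$ for all $p$, and
$$\lim_{p\to\infty}\rho_p=\rho_{\rm HB}.$$
More precisely, let $N\ge3$ satisfy $3\rho_{\rm HB}^N<1$, and let $b$ be the batch size in Theorem 1 for $\varepsilon=\rho_{\rm HB}^N$. For every $p\ge Nb$ there is an algorithm (1) with rate $3^{1/N}\rho_{\rm HB}$ on $\mathcal S^{\rm rep}_{m,L}$. If white noise with identity covariance is added to its gradients, then $\limsup_k\mathrm E\|z_k-z^\star\|^2$ is bounded independently of $p$ and $H$.

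The proof is in Section A.2.4. For example, if $\kappa\ge2$, the choice $N=\lceil11\sqrt\kappa\rceil$ gives $\rho_p\le e^{-1.9/\sqrt\kappa}$ for all $p\ge\kappa^c$.

The multipliers for repeated nonlinearities in [1, Section 6.1] see none of this gain. They are built from finitely many matrices $M_i\in\mathbb R^{p\times p}$, $i\in\mathbb Z$, whose entries are nonpositive except on the diagonal of $M_0$, and which satisfy
$$\sum_i\rho^{-i}M_i\mathbf 1\ge0,\qquad \sum_i\rho^{i}\mathbf 1^\top M_i\ge0 .\tag{4}$$
They *certify* the rate $\rho$ if $A+mBC$ has spectral radius below $\rho$ and the Hermitian part of
$$\Big(\sum_iM_is^i\Big)\Big((L-m)C(\rho sI-A-mBC)^{-1}B-I\Big)\tag{5}$$
is negative definite for all $|s|=1$.

**Proposition 1.** Let (1) have a vector $v$ with $Av=v$ and $Cv=Dv=\mathbf 1$. If such multipliers certify a rate $\rho\in(0,1)$, then $\rho\ge\rho_{\rm TM}$.

The proof in Section A.2.5 uses the observation, made in [1,9], that these multipliers cannot distinguish scalar from vector-valued nonlinearities.

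### 5.3 Parametrized objective functions

**Theorem 3.** Let $N\ge6$, $\varepsilon,\delta\in(0,1)$ and $p\ge1$. There is a randomized algorithm on $\mathbb R^p$ with $N$ rounds and batch size $b\le(\Theta\log(4p/\delta))^c$ such that, for every $H\in\mathcal S^{\rm par}_{m,L}$ and every $z_0$,
$$\|\hat z-z^\star\|\le\big(\sqrt\kappa\,\rho_{\rm HB}^{N-5}+\varepsilon\big)\|z_0-z^\star\|$$
with probability at least $1-\delta$.

The proof is in Section A.2.6. Five rounds prepare an approximation of the gradient of the form (2). Each further round performs one step of (3) in the unknown basis, which is never identified.

### 5.4 Optimality

**Proposition 2.** Let $\varepsilon\in(0,1)$. For every randomized algorithm on $\mathbb R^p$ with $N$ rounds and batch size $b$, there is a quadratic $H\in\mathcal S_{m,L}$ with $z^\star\ne z_0$ such that
$$\|\hat z-z^\star\|\ge(1-\varepsilon)\theta_N\|z_0-z^\star\|$$
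with probability at least $1-cN^3b/(\varepsilon p)$.

This is the bound of [3], adapted to batches and randomization; see [18,19] for related randomized bounds. A proof is included in Section A.2.7.

Hence, for $N\ge3$, the infimum over all batch sizes of the best dimension-independent relative error on $\mathcal S^{\rm sep}_{m,L}$ is exactly $\theta_N$. On $\mathcal S^{\rm par}_{m,L}$, with the batch sizes of Theorem 3 and in sufficiently high dimension, the optimal number of rounds for relative accuracy $\varepsilon\to0$ is
$$(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho_{\rm HB})}.$$
As $\kappa\to\infty$, this is half the number needed by the Triple Momentum Method.

## 6 Conclusions and Outlook

When parallel rounds are counted, a quadratic function plus a separable function in an unknown orthonormal basis can be minimized at the same optimal rate as a quadratic function. On the repeated class, time-invariant linear algorithms approach this rate as the dimension grows, while the Zames–Falb test stops at $\rho_{\rm TM}$.

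We have not determined how small the batches can be, and in particular we do not settle the case $b=1$. Our method also does not cover general matrices $T$ or unknown blocks of size greater than one. For control, it would be useful to have a tractable stability test that detects some of the gain in Theorem 2.

## A Appendix

### A.1 Some standard results

**Lemma 3** ([6], construction for Theorem 4 and Corollary 3). For every $N$ there are $f\in\mathcal S_{m,L}$ on $\mathbb R^{N+1}$, with minimizer $\|z^\star\|\le1$, and subspaces $\{0\}=V_0\subset\dots\subset V_N$ such that $\nabla f(V_k)\subset V_{k+1}$ for $k<N$ and ${\rm dist}(z^\star,V_N)\ge\kappa^{-1/4}\rho_{\rm TM}^N$.

**Lemma 4** (Zames–Falb inequality, [1, Lemma 1]). Let $f\in\mathcal S_{m,L}$ have minimizer $z^\star$. For finitely many vectors $y_j$, let $w_j=\nabla f(z^\star+y_j)-my_j$. If $\bar M$ has nonpositive off-diagonal entries and nonnegative row and column sums, then
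$$\sum_{j,k}\bar M_{jk}\,w_j^\top\big((L-m)y_k-w_k\big)\ge0 .$$

In [1] this is stated for $C^2$ functions. The general case follows by mollification.

### A.2 Proofs

#### A.2.1 Proof of Lemma 1

Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d+1}$, and put $\bar h(u)=\mathrm E\,h(u\omega_1)$ for $u>0$. Then $|\bar h(u)-h(0)|\le Ku$. The density of $\omega_1$ has bounded variation because $d\ge2$, so integration by parts gives $|\bar h(u)|\le cK/u$. For $\sigma\in(0,1)$ let
$$\Phi(r)=\int_\sigma^{1/\sigma}\bar h(sr)\frac{ds}s=\int_{\sigma r}^{r/\sigma}\bar h(u)\frac{du}u .$$
Differentiating the last expression yields
$$|\Phi'(r)+h(0)/r|\le K\sigma(1+cr^{-2}).\tag{6}$$

For $\gamma\in(0,1]$ and $0\le j\le d$, put $r_j(\tau)=(\|\tau\|^2+(1+j)\gamma^2)^{1/2}$ and $b_j=(-1)^j\binom dj$. Since $\sum_jb_j=0$, Frullani's integral gives
$$k_\gamma(\tau):=-\sum_jb_j\log r_j(\tau)=\frac12\int_0^\infty e^{-u(\|\tau\|^2+\gamma^2)}\big(1-e^{-u\gamma^2}\big)^d\,\frac{du}u .$$
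Thus $k_\gamma(\tau)=k_1(\tau/\gamma)$ and $0<k_1(\tau)\le c(1+\|\tau\|^2)^{-d}$. Hence $k_1$ has a finite integral $Z$ and a finite first moment, and
$$\big|(F*k_\gamma)/(Z\gamma^d)-F\big|\le cR\gamma .$$
Moreover, $r_j\ge\gamma$ and $|r_j-r_0|\le\sqrt d\,\gamma$. So (6) implies, for all $\tau$,
$$\Big|\sum_jb_j\Phi(r_j(\tau))-h(0)k_\gamma(\tau)\Big|\le cK\sigma/\gamma .$$
As $|F|\le R^2$, the quantity
$$\frac1{Z\gamma^d}\int F(y)\sum_jb_j\Phi(r_j(\tau-y))\,dy\tag{7}$$
differs from $h(0)F(\tau)$ by at most $c(R^2\gamma+R^{d+2}\gamma^{-d-1}K\sigma)$. By rotational invariance,
$$\Phi(r_j(\tau-y))=\int_\sigma^{1/\sigma}\mathrm E\,h\Big(s\,\omega^\top\big(\tau-y,\ \sqrt{1+j}\,\gamma\big)\Big)\frac{ds}s .$$
Therefore (7) equals $\int h(w^\top\tau+w_0)\,d\nu$ for a measure $\nu$ that depends neither on $h$ nor on $\tau$. It has total variation at most $cR^{d+2}\gamma^{-d}\log(1/\sigma)$ and support in the ball of radius $cR/\sigma$. It remains to take $\gamma=R^{-c_1}$ and $\sigma=R^{-c_2}/K$, with first $c_1$ and then $c_2$ large enough. ∎

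#### A.2.2 Proof of Lemma 2

Put $\varphi_1=L\,{\rm id}$, $\varphi_2=m\,{\rm id}$, $\varphi_3=\varphi$ and $\bar t_j=\bar z+\gamma\varphi_j(\bar z)$. Then $R_j(\bar t_j)=\bar z-\gamma\varphi_j(\bar z)$. Since $G(\bar z)=0$, the triple $\bar t$ is a fixed point of (3) with $y=\bar z$.

On triples $u=(u_1,u_2,u_3)$, use the seminorm $|u|^2=\sum_ju_j^\top W_ju_j$. With $\bar u=\sum_jW_ju_j$, expanding the squares gives
$$|(\bar u-u_j)_j|^2=|u|^2-\|\bar u\|^2,\qquad |(2\bar u-u_j)_j|=|u| .$$
In particular, $\|\bar u\|\le|u|$.

Each entry of $R_3$ has slopes $(1-\gamma s)/(1+\gamma s)$ with $s\in[m,L]$, so it is $\rho_{\rm HB}$-Lipschitz. Let $E_k=|t_k-\bar t|$ and $u_j=R_j(t_{j,k})-R_j(\bar t_j)$. Because $W_3$ is diagonal, $|u|\le\rho_{\rm HB}E_k$. It follows that
$$\|y_k-\bar z\|\le\rho_{\rm HB}E_k+\delta_0,\qquad E_{k+1}\le\rho_{\rm HB}E_k+3\delta_0 .$$
Finally, $E_0\le(1+\sqrt\kappa)\|\bar z\|$ and $\rho_{\rm HB}(1+\sqrt\kappa)=\sqrt\kappa-1$. ∎

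#### A.2.3 Proof of Theorem 1

**Normalization.** We may assume $m=1$. An algorithm with fixed coefficients commutes with orthogonal changes of variables and treats the coordinates of a separable function independently. So it suffices to consider $p=1$.

Round 1 evaluates $g=H'(z_0)$. If $g=0$, every such algorithm stays at $z_0$. Otherwise put
$$\psi(t)=-H'(z_0-tg)/g .$$
This function has slopes in $[1,\kappa]$, satisfies $\psi(0)=-1$, and vanishes at some $t^\star\in[1/\kappa,1]$. From round 2 on, we may evaluate $\psi$ at any prescribed affine combination of its values from earlier rounds, and we may return such a combination $\hat t$. The relative error is $|\hat t-t^\star|/t^\star$.

Define
$$\lambda=\psi(1)-\psi(0),\quad e(t)=\psi(t)+1-\lambda t,\quad \omega=\frac{\kappa+1-2\lambda}{\kappa-1},\quad \pi(\lambda)=\frac{1-\theta_N\mathsf T_N(\omega)}\lambda .$$
Then $\lambda\in[1,\kappa]$ and $|\omega|\le1$. The function $e$ is $\kappa$-Lipschitz, with $e(0)=e(1)=0$. The polynomial $\pi$ has degree $N-1$. On $[1,\kappa]$ it is bounded by $2$ and, by Markov's inequality, $\Theta^c$-Lipschitz. Since $\lambda t^\star=1-e(t^\star)$,
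$$\pi(\lambda)-\pi(\lambda)e(t^\star)=t^\star-\theta_N\mathsf T_N(\omega)\,t^\star .$$
It therefore suffices to compute each of the two terms on the left to within $\varepsilon/(2\kappa)$.

**The term $\pi(\lambda)$.** For $s>0$,
$$\frac1s\int_0^1\big(\psi(x+su)-\psi(x)\big)dx=\frac1s\int_0^{su}\big(\psi(1+x)-\psi(x)\big)dx .$$
For $|u|\le2$ and any integer $J\ge1$, this gives
$$\Big|\frac1{sJ}\sum_{j=0}^{J-1}\Big(\psi\big(\tfrac jJ+su\big)-\psi\big(\tfrac jJ\big)\Big)-\lambda u\Big|\le2\kappa s+\frac\kappa{sJ}=:\varepsilon'.$$
Thus one round multiplies an available number by $\lambda$, up to $\varepsilon'$.

In rounds $2,\dots,N$ we run the recurrence $u_0=1$, $u_1=\omega u_0$, $u_{k+1}=2\omega u_k-u_{k-1}$ up to $u_{N-1}$. Errors propagate through Chebyshev polynomials of the second kind, which are bounded by $N$ here. If $4N^2\varepsilon'/(\kappa-1)\le1$, induction gives $|u_k|\le2$ and
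$$|u_k-\mathsf T_k(\omega)|\le4N^2\varepsilon'/(\kappa-1).$$
The Chebyshev coefficients of $\pi$ have modulus at most $4$. So the corresponding combination of the $u_k$ is accurate enough for suitable $1/s,J\le\Theta^c$.

**The term $\pi(\lambda)e(t^\star)$.** For $0\le j<J$ let
$$h_j(u)=\psi\big(u+\tfrac{j+1}J\big)-\psi\big(u+\tfrac jJ\big)-\tfrac1J\big(\psi(u+1)-\psi(u)\big).$$
Then $h_j(0)=e(\frac{j+1}J)-e(\frac jJ)$. The number $\chi(-J\psi(j/J))$ equals $1$ if $(j+1)/J\le t^\star$ and $0$ if $j/J\ge t^\star$. Telescoping yields
$$\Big|\sum_jh_j(0)\,\pi(\lambda)\,\chi\big(-J\psi(j/J)\big)-\pi(\lambda)e(t^\star)\Big|\le\frac{4\kappa}J .\tag{8}$$

Each $h_j$ is $4\kappa$-Lipschitz. It has the antiderivative $\int\psi(u+x)w(x)\,dx$, where $w=1_{[j/J,(j+1)/J]}-1_{[0,1]}/J$. As $w$ has mean zero, this antiderivative is bounded by $2\kappa$.

Extend $F(\tau)=\pi(\tau_1)\chi(-J\tau_2)$ from $[1,\kappa]\times[-1,\kappa]$ to a $\Theta^c$-Lipschitz function supported in a ball of radius $\Theta^c$. Apply Lemma 1 with $K=4\kappa$ and $R=\Theta^c$ large, at the points $\tau=(\lambda,\psi(j/J))$. These points are available after round 2 and have norm at most $2\kappa$. Moving the mass of $\nu$ to a grid of mesh $\Theta^{-c}$ therefore changes each integral by at most $1/R$ and leaves at most $\Theta^c$ atoms.

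Each summand in (8) is now within $2/R$ of a prescribed combination of $\Theta^c$ values of $\psi$, all of which can be evaluated in round 3. Taking $J\ge16\kappa^2/\varepsilon$ and $R\ge8\kappa J/\varepsilon$ gives the required accuracy. ∎

#### A.2.4 Proof of Theorem 2

**Lower bound.** Take $\phi(t)=\lambda(t-1)$ and $x_0=0$. Every entry of $\mathbf 1-z_k$ is a polynomial in $\lambda$ of degree at most $k$ with value $1$ at $\lambda=0$. Its maximum modulus on $[m,L]$ is at least $\theta_k\ge\rho_{\rm HB}^k$. Hence $\rho_p\ge\rho_{\rm HB}$.

**Upper bound.** Applied to $\phi$, the algorithm of Theorem 1 reduces the distance to $\zeta$ by the factor $q=3\rho_{\rm HB}^N$ or better. Let the state consist of registers $0,\dots,N-1$, where register $j$ holds a starting point and the answers of $j$ rounds.

In each time step, register $j$ uses $b$ of the $p$ entries of the gradient to perform round $j+1$, and passes its content on to register $j+1$. The last register instead writes the resulting output into register $0$. Unused entries of the gradient are evaluated at the content $r_k$ of register $0$ and ignored. We set $z_k=r_k\mathbf 1$.

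This system has the form (1). For $v$ we take the state with all starting points equal to $1$ and all answers equal to $0$. By construction,
$$|r_{k+N}-\zeta|\le q|r_k-\zeta| .$$
For $k\ge N$, the state $x_k$ is a function of $r_{k-N+1},\dots,r_k$ that takes the value $\zeta v$ when all these equal $\zeta$. This function and the map $x_k\mapsto x_{k+1}$ are Lipschitz, uniformly in $\phi$. So the rate is $q^{1/N}$, and $N\to\infty$ gives the limit.

**Noise.** Perform each evaluation in $n=\lfloor p/(Nb)\rfloor$ entries and average the answers. This changes nothing without noise. With noise, $|r_{k+N}-\zeta|$ exceeds $q|r_k-\zeta|$ by at most a constant times the sum of the moduli of $Nb$ noise terms of variance $1/n$. The constant depends neither on $p$ nor on $\phi$. Minkowski's inequality gives $\limsup_k\mathrm E|r_k-\zeta|^2\le K'/n$, with $K'$ independent of $p$ and $\phi$. The claim follows from $\|z_k-z^\star\|^2=p|r_k-\zeta|^2$ and $p/n\le2Nb$. ∎

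#### A.2.5 Proof of Proposition 1

Take $f$ from Lemma 3. Run (1) from $x_0=0$, with all matrices replaced by their Kronecker products with $I_{N+1}$ and with $\phi$ replaced by $\nabla f$. Let $y_{k,j}$ be the $j$th query at time $k$ minus $z^\star$, and define $w_{k,j}$ as in Lemma 4. Put $\tilde y_k=\rho^{-k}y_k$ and $\tilde w_k=\rho^{-k}w_k$.

By (4), every finite section of the block matrix $(\rho^{-k-l}M_{l-k})_{k,l}$ satisfies the hypothesis of Lemma 4. So the bounded causal map $\tilde y\mapsto\tilde w$ satisfies the IQC
$$\langle\tilde w,\mathcal M((L-m)\tilde y-\tilde w)\rangle\ge0$$
on square summable sequences, where $\mathcal M$ is the Toeplitz operator with blocks $M_{l-k}\otimes I$. Its multiples by factors in $[0,1]$ satisfy the same IQC, since they also arise from functions in $\mathcal S_{m,L}$.

The weighted linear system is stable and strictly proper, and (5) is the corresponding strict frequency domain inequality. Under these conditions the IQC theorem ([20]; [1, Theorem 1] in discrete time) states that $\tilde y$ and $\tilde w$ are square summable. Splitting $\tilde y$ into the forced and the free response, we obtain from the IQC and (5)
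$$0\le-K_1\|\tilde w\|^2+K_2\|\tilde w\|\,\|z^\star\| ,$$
with $K_1,K_2>0$ independent of $N$ and $f$. Consequently $\|z_k-\mathbf 1\otimes z^\star\|\le K_3\rho^k$, with $K_3$ independent of $N$.

All blocks of $z_N$ lie in $V_N$. Hence $K_3\rho^N\ge\kappa^{-1/4}\rho_{\rm TM}^N$ for every $N$, and $\rho\ge\rho_{\rm TM}$. ∎

#### A.2.6 Proof of Theorem 3

**Step 1: Normalization.** Assume $m=1$ and $z_0=0$. Round 1 evaluates $g=\nabla H(0)$. If $g=0$, we stop. Otherwise we replace $H$ by $H(\|g\|\,\cdot)/\|g\|^2$, so that $\|g\|=1$ and $1/\kappa\le\|z^\star\|\le1$.

Draw a standard Gaussian vector $\xi$ and put $K_0=4p/\delta$. With probability at least $1-\delta/2$,
$$\|\xi\|\le K_0\qquad\text{and}\qquad|\xi_i|\ge1/K_0\ \text{ for all }i,$$
where coordinates refer to an orthonormal basis that contains the rows of $T$. We assume this event. The algorithm will only take norms and linear combinations of $\xi$ and of gradients, so we may analyze it in this basis. Products, quotients and scalar functions of vectors are understood entrywise.

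We have $\nabla H(z)=g+Qz+\psi(z)$, where $Q$ is symmetric with zero diagonal, and $\psi$ acts entrywise with $\psi(0)=0$ and slopes in $[1,\kappa]$. If each $s_i$ is a difference quotient of $\psi_i$, on intervals that may depend on $i$, then
$$I\preceq Q+{\rm diag}(s)\preceq\kappa I .\tag{9}$$
This follows by averaging the Hessian, which exists almost everywhere, over the product of the intervals.

Let $\eta=\Theta^{-c_1}$ with a large universal constant $c_1$. In bounds of the form $\Theta^c\eta$ or $\Theta^c\sqrt\eta$, the exponent $c$ will not depend on $c_1$. Call a quantity *moderate* if it is bounded by a fixed power of $\Theta\log(4p/\delta)$; this power may depend on $c_1$.

Put $a_j=(1+\eta)^j\eta/K_0$, and let $J$ be the least index with $a_J\ge K_0/\eta$. Then $J$ is moderate. For $a\in\{\pm a_0,\dots,\pm a_{J-1}\}$, let $I_a$ be the interval with endpoints $a$ and $(1+\eta)a$. For an interval $I$, let $s_i(I)$ be the difference quotient of $\psi_i$ on $\xi_iI$. Define
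$$\Lambda=Q+{\rm diag}\big(s([0,1])\big),\qquad\mu_a=s(I_a)-s([0,1]).$$

**Step 2: Operations that take one round.** Call $\tau\in\mathbb R^p$ *stored* if the algorithm holds the vector $\tau\xi$. Constant vectors, linear combinations of stored vectors, and $v/\xi$ for any held vector $v$ are stored.

To *apply* a matrix $M$ to a held vector $v$ with tolerance $\varepsilon'$ means to compute $(M+{\rm diag}(e))v$ for some $e$ with $\|e\|_\infty\le\varepsilon'$. Applying ${\rm diag}(\tau)$ to $\xi$ thus stores an approximation of $\tau$.

Call $F:\mathbb R^d\to\mathbb R$ moderate if its Lipschitz constant and the radius of its support are moderate. Functions whose arguments stay in a region of moderate size are extended and cut off outside it, and dummy arguments are added if $d<2$.

*Claim.* Let $1/\varepsilon'$ be moderate. One round with a moderate number of evaluations applies, with tolerance $\varepsilon'$ and failure probability at most $\delta\varepsilon'$, either of the following:

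1. the matrix $\Lambda$;
2. the matrix ${\rm diag}(\mu_aF(\tau^1,\dots,\tau^d))$, for stored $\tau^1,\dots,\tau^d$, moderate $F$ and $d\le7$.

To prove this, note that for stored $\tau$ and $\sigma>0$, two evaluations give
$$\frac{\nabla H(\tau\xi+\sigma v)-\nabla H(\tau\xi)}\sigma=\big(Q+{\rm diag}(X(\tau))\big)v,\qquad X_i(\tau)\in[1,\kappa].\tag{10}$$
Indices with $v_i=0$ play no role. If the scalar $U$ is uniform on an interval $I$, Fubini's theorem gives
$$\mathrm E\,X_i(\tau+U)=\int_0^1s_i(I+\tau_i+\vartheta\sigma v_i/\xi_i)\,d\vartheta .$$
The map $u\mapsto s_i(I+u)$ is $(\kappa/|I|)$-Lipschitz, and $|v_i/\xi_i|\le K_0\|v\|$. So the algorithm can choose $\sigma$ to make this mean as close to $s_i(I+\tau_i)$ as desired. With $\tau=0$ and $I=[0,1]$, we obtain an estimator for item 1.

For item 2, put $h_i(u)=s_i(I_a+u)-s_i([0,1]+u)$. An antiderivative of $h_i$ is the difference of the means of $x\mapsto\psi_i(\xi_ix)/\xi_i$ over the two intervals. Hence all $h_i$ satisfy the hypotheses of Lemma 1 with $K=4\kappa K_0/\eta^2$ and any $R\ge\kappa$. Since $\log K$ is moderate, so is $\|\nu\|$.

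Draw $(w,w_0)$ from $|\nu|/\|\nu\|$, and draw $U$ and $U'$ uniformly from $I_a$ and $[0,1]$. Put $\tau=\sum_jw_j\tau^j+w_0$. Subtract (10) at $\tau+U'$ from (10) at $\tau+U$, and multiply by $\|\nu\|$ and by the sign of $\nu$ at $(w,w_0)$. The matrix $Q$ cancels. What remains is $v$ times a random diagonal matrix. Its $i$th entry is bounded by $\kappa\|\nu\|$ and, for moderate $R$ and small $\sigma$, has mean within $\varepsilon'/2$ of
$$h_i(0)F(\tau_i^1,\dots,\tau^d_i)=\mu_{a,i}F(\tau_i^1,\dots,\tau^d_i).$$

In both cases we average fresh independent samples. Hoeffding's inequality and a union bound over the $p$ entries prove the claim.

The algorithm makes a moderate number of applications. With small enough tolerances, all of them succeed with probability at least $1-\delta/2$, which we now assume.

**Step 3: Removing the factor $\mu_a$.** Let $\varepsilon_1\le\eta$. In round 2 we store $\hat\mu_a$ within $\varepsilon_1$ of $\mu_a$, for all $a$. In round 3 we store $\hat S$ within $\varepsilon_1$ of $\sum_a\mu_a\hat\mu_a$. Then
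$$\sum_a\mu_a\frac{\hat\mu_a}{\max\{\hat S,\eta^2\}}\qquad\text{differs from}\qquad\Gamma:=\min\Big\{1,\ \eta^{-2}\sum_a\mu_a^2\Big\}$$
by at most a moderate multiple of $\varepsilon_1$.

From round 4 on, item 2 therefore lets us apply ${\rm diag}(\Gamma F(\tau^1,\dots,\tau^d))$ in one round, for moderate $F$ and $d\le5$. We do so with tolerance $\varepsilon_2=\eta/(3\kappa J)$, and we apply $\Lambda$ with the same tolerance. The functions $F$ used below do not depend on $\varepsilon_1$, so a moderate $1/\varepsilon_1$ suffices.

Call an index $i$ *flat* if $\Gamma_i<1$. At a flat index, $|\mu_{a,i}|<\eta$ and hence $|\hat\mu_{a,i}|\le2\eta$ for all $a$.

**Step 4: The range of the slopes.** For integers $2\le k\le\kappa/\eta$, let
$$n_k=\sum_a\chi(\hat\mu_a/\eta-k),\qquad Y=\eta\sum_k\chi(n_k).$$
All summands vanish at flat indices, so multiplication by $\Gamma$ leaves them unchanged. Round 4 thus stores each $n_k$ within $2J\varepsilon_2$, and round 5 stores $Y$ within $\kappa(2J+1)\varepsilon_2\le\eta$.

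Let $\mu^+=\max\{0,\max_a\hat\mu_a\}\le\kappa$. We have $\chi(n_k)=1$ where $(k+1)\eta\le\mu^+$, and $\chi(n_k)=0$ where $k\eta\ge\mu^+$. Hence $\mu^+-3\eta\le Y\le\mu^+$. Adding $5\eta$ to the stored approximation of $Y$, and treating $\mu^-=\min\{0,\min_a\hat\mu_a\}$ in the same way, we obtain stored vectors $\alpha,\beta$ with
$$\mu^--6\eta\le\alpha\le\mu^--\eta,\qquad\mu^++\eta\le\beta\le\mu^++6\eta .$$
In particular, $\beta-\alpha\ge2\eta$, and $|\alpha_i|,|\beta_i|\le8\eta$ at flat indices.

Put $m'=1-7\eta$, $L'=\kappa+7\eta$ and $\ell=L'-m'$. By (9), the matrices
$$W_1=\frac{\Lambda+{\rm diag}(\alpha)-m'I}\ell,\qquad W_2=\frac{L'I-\Lambda-{\rm diag}(\beta)}\ell,\qquad W_3=\frac{{\rm diag}(\beta-\alpha)}\ell$$
are positive semidefinite. They sum to $I$.

**Step 5: A surrogate gradient.** The map $e(z)=\nabla H(z)-g-\Lambda z$ acts entrywise. Its entry $e_i$ is $\kappa$-Lipschitz and has difference quotient $\mu_{a,i}$ on $\xi_iI_a$. Let $\hat e_i$ be the continuous piecewise linear function with $\hat e_i(0)=0$, slope $\hat\mu_{a,i}$ on each $\xi_iI_a$, and slope $0$ elsewhere.

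For $|x|\le1$, we compare $e_i$ and $\hat e_i$ on the innermost interval, on the complete cells between $0$ and $x$, and on the last partial cell. This gives
$$|\hat e_i(x)-e_i(x)|\le\kappa a_0|\xi_i|+(\varepsilon_1+2\kappa\eta)|x| .$$
Therefore $G(z)=g+\Lambda z+\hat e(z)$ satisfies $\|G(z^\star)\|\le4\kappa\eta$.

The map $G$ has the form (2), with $m',L'$ in place of $m,L$ and with
$$\varphi(z)=m'z+\ell\,\frac{\hat e(z)-\alpha z}{\beta-\alpha},$$
whose slopes lie in $[m',L']$. By strong convexity, its zero obeys $\|\bar z-z^\star\|\le8\kappa\eta$. Let $\kappa'$, $\rho'$, $\gamma$ and $R_3$ be the condition ratio, the heavy ball rate, the step and the map of Section 4.2 for these data.

**Step 6: Evaluating $R_3$ in one round.** Let $t$ be a held vector with $\|t\|\le9\Theta\le1/\eta$. Put
$$q(y)=\gamma\Big(m'+\ell\,\frac{y-\alpha}{\beta-\alpha}\Big),\qquad\bar\mu_a=\frac{\hat e(a\xi)}{a\xi},\qquad\tau_a=\frac t{a\xi}.$$
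The vector $\tau_a$ is stored. So is $\bar\mu_a$, since it is a linear combination of the $\hat\mu_{a'}$ with known coefficients. Both $\bar\mu_a$ and $\hat\mu_a$ lie in $[\alpha,\beta]$, where $0<q\le\sqrt{\kappa'}$.

The map ${\rm id}+\gamma\varphi$ sends the cell $\xi I_a$ to the interval on which $\tau_a$ runs from $1+q(\bar\mu_a)$ to $1+q(\bar\mu_a)+\eta(1+q(\hat\mu_a))$. Across this interval, $R_3$ changes linearly by $\eta a\xi(1-q(\hat\mu_a))$. So the cell contributes $F\cdot t$ to $R_3(t)$, where
$$F(\alpha,\beta,\hat\mu_a,\bar\mu_a,\tau_a)=\frac{\eta(1-q(\hat\mu_a))}{\tau_a}\,\chi\!\left(\frac{\tau_a-1-q(\bar\mu_a)}{\eta(1+q(\hat\mu_a))}\right)$$
for $\tau_a\ge1$, and $F=0$ for $\tau_a\le1$. The innermost interval contributes a vector of norm at most $\sqrt{\kappa'}\eta$. Nothing comes from beyond the last cells, because $|t_i|\le a_J|\xi_i|$.

Since $\beta-\alpha\ge2\eta$, the function $F$ has a moderate Lipschitz constant on the range of its arguments. As $|F|\le\sqrt{\kappa'}/|\tau_a|$, we can cut it off at a moderate value of $\tau_a$ with error at most $\varepsilon_2$. The same holds for $(\beta-\alpha)F$. Large values of $\tau_a$ cause no difficulty, since Lemma 1 holds on all of $\mathbb R^d$.

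Summing over $a$ and using Step 3, one round computes $\Gamma R_3(t)$ and $\Gamma(\beta-\alpha)R_3(t)$, each with an error of norm at most $\Theta^c\eta$.

**Step 7: The iteration.** The first equation in (3) reads
$$y=\frac{\rho'\big(m't_1+L't_2-\Lambda(t_1+t_2)-\alpha t_1-\beta t_2\big)+(\beta-\alpha)R_3(t_3)}\ell-\gamma g .$$
We insert a factor $\Gamma$ in the three terms that contain $\alpha$ or $\beta$, and we use $\Gamma R_3(t_3)$ in the update of $t_3$. By Steps 2, 3 and 6, all terms can then be computed in the same round, as long as $\|t_j\|\le9\Theta$.

The factors $\Gamma$ matter only at flat indices. There $|\alpha_i|,|\beta_i|\le8\eta$ and $(W_3)_{ii}\le16\eta/\ell$. Since $1/\ell\le\Theta$, Lemma 2 applies with $\delta_0=\Theta^c\sqrt\eta$.

The bound on $t_j$ follows by induction. If it holds up to step $k$ and $c_1$ is large, Lemma 2 gives $\|y_k\|\le4\sqrt\kappa$. Hence $\|t_{j,k+1}\|\le\|t_{j,k}\|+8\sqrt\kappa+1$, and all iterates have norm at most $9\sqrt\kappa N\le9\Theta$.

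The iterate $y_0=-\gamma g$ needs no evaluation, and $y_k$ is computed in round $k+5$. We return $\hat z=y_{N-5}$. Since $|\kappa'-\kappa|$ and $|\rho'-\rho_{\rm HB}|$ are at most $\Theta^c\eta$, Lemma 2 and Step 5 give
$$\|\hat z-z^\star\|\le\sqrt\kappa\,\rho_{\rm HB}^{N-5}\|z^\star\|+\Theta^c\sqrt\eta .$$
For large $c_1$, the last term is at most $\varepsilon/\kappa\le\varepsilon\|z^\star\|$. Every round uses a moderate number of evaluations. ∎

#### A.2.7 Proof of Proposition 2

Assume $z_0=0$ and $p\ge cN^3b$, since otherwise the claim is empty.

**The instance.** Let $\lambda_0,\dots,\lambda_N$ be the extremal points of the Chebyshev polynomial of degree $N$ on $[m,L]$, with Lagrange polynomials $l_j$. The signs of $l_j(0)$ alternate, so the weights $w_j=\theta_N|l_j(0)|$ sum to one. For every polynomial $P$ of degree at most $N$ with $P(0)=1$,
$$\theta_N\le\sum_jw_j|P(\lambda_j)|\le\Big(\sum_jw_jP(\lambda_j)^2\Big)^{1/2}.\tag{11}$$

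Split $\mathbb R^p$ into orthogonal subspaces $E_0,\dots,E_N$ of dimension at least $r=\lfloor p/(N+1)\rfloor$, and let $Q$ act as $\lambda_j$ on $E_j$. Choose unit vectors $e_j\in E_j$, and put
$$y=\sum_j\sqrt{w_j}\,e_j,\qquad\mathcal K_k={\rm span}\{Qy,\dots,Q^ky\},\qquad\mathcal C={\rm span}\{e_0,\dots,e_N\}.$$
By (11), ${\rm dist}(y,\mathcal K_N)\ge\theta_N$. Let $H$ have Hessian $UQU^\top$ and minimizer $Uy$, where $U$ is a Haar distributed orthogonal matrix.

**Revealing $U$.** Fix the random numbers of the algorithm and regard $\hat z$ as a query in round $N+1$. We maintain a $Q$-invariant subspace $\mathcal E$, initially zero. During round $k$, the map $U$ has been revealed on $V=\mathcal K_{k-1}+\mathcal E$ and is conditionally uniform otherwise.

If a query is not in $UV$, let $u$ be its normalized component orthogonal to $UV$. We reveal $U^\top u$, which is uniform on the unit sphere of $V^\perp$. We add its components in $E_0,\dots,E_N$ to $\mathcal E$ and reveal $U$ on them. After the queries of round $k$ we reveal $UQ^ky$, which determines all answers. In the end, $\hat z\in U(\mathcal K_N+\mathcal E)$.

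**The estimate.** The normalized components form an orthonormal basis of $\mathcal E$ with at most $n=(Nb+1)(N+1)$ elements. Conditionally on the past, each has the law of $P_j\xi/\|P_j\xi\|$, where $P_j$ projects onto $E_j$ and $\xi$ is standard Gaussian on $V^\perp$. Its projection onto $\mathcal C$ has squared norm $(e_j^\top\xi)^2/\|P_j\xi\|^2$.

The denominator is at least the squared norm of the projection of $\xi$ onto $V^\perp\cap E_j\cap e_j^\perp$. This is a chi-squared variable with at least $r-n-N-1$ degrees of freedom, and it is independent of the numerator. Hence the sum $X$ of all these squared norms satisfies
$$\mathrm E\,X\le\frac n{r-n-N-3}\le\frac{cN^3b}p .$$

Every $x\in\mathcal C$ has ${\rm dist}(x,\mathcal E)^2\ge(1-X)\|x\|^2$. Since $y-\mathcal K_N\subset\mathcal C$, we obtain $\|\hat z-Uy\|\ge(1-\varepsilon)\theta_N$ whenever $X\le\varepsilon$. By Markov's inequality, this event has probability at least $1-cN^3b/(\varepsilon p)$. Averaging over the random numbers of the algorithm, we find a fixed $U$ with the claimed property. ∎
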